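# ON THE UNIFORM CONVERGENCE OF THE EM ITERATION FOR POSITIVE INTEGRAL EQUATIONS OF THE FIRST KIND

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We consider the EM (Richardson–Lucy) iteration for an integral equation of the first kind with a continuous positive kernel and a continuous positive solution. Mülthei and Schorr identified the limit of this iteration, assuming that it exists. We study convergence itself, in the maximum norm. The first part shows that the iterates converge uniformly from every positive continuous starting function if the powers of the derivative at the solution tend strongly to zero and satisfy the Ritt condition. These linear conditions are also necessary when a stability estimate is required as well. We verify them, at every positive continuous solution, for a class of symmetric kernels which contains $\exp(-\beta|x-y|)$. The second part treats even periodic convolution kernels with positive Fourier coefficients $\sigma_j$ whose successive ratios are eventually monotone. Here the iteration converges uniformly for all positive continuous solutions if, and only if, $\inf\sigma_{2j}/\sigma_j>0$. Otherwise, for instance for the Gaussian kernel, the iterates belonging to a generic solution have upper limit $\infty$ and lower limit $0$ at a generic point.

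## 1. INTRODUCTION

Removing blur from an image, unfolding a spectrum and estimating a mixing density all lead to an equation

$$Kf(x):=\int_0^1k(x,y)f(y)\,dy=g(x) \tag{1.1}$$

in which $k$, $g$ and the unknown $f$ are non-negative. A multiplicative iteration which preserves the sign of $f$ was proposed by Richardson [1], Lucy [2], Shepp and Vardi [3] and Kondor [4]. Kondor assumed that (1.1) has a positive continuous solution. The natural question is then whether the iterates approach this solution uniformly.

Mülthei and Schorr [5] analysed the iteration for continuous positive $k$ and $g$. Their theorem 8 says that if the iterates converge in $L_1$ to a continuous function, then this function maximizes the log-likelihood. They left convergence open, and they showed that at a positive solution the derivative of the iteration is never a contraction.

For finitely many unknowns, convergence follows from the work of Csiszár and Tusnády [6]. In infinite dimensions, Resmerita, Engl and Iusem [7] studied weak convergence and stopping rules; see also the survey [8], section 4.2. Pouchol and Verdier [9] described weak cluster points for finitely many data. Chae, Martin and Walker [10] obtained convergence of the likelihood and weak convergence to a unique maximizer, and they also state strong convergence, in the sense of relative entropy or $L_1$, for a unique solution. These modes of convergence do not control the values of the iterates at individual points. We know of no earlier theorem giving uniform convergence for all positive continuous solutions of an equation with a non-degenerate continuous kernel.

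The present paper proves such theorems and shows where they fail. Sections 2 and 3 contain the notation and a comparison lemma. In section 4 we show that the derivative, although not a contraction, can decide global uniform convergence (theorem 1). Section 5 gives a sufficient condition which involves only the kernel, assumed symmetric (theorem 2). For these kernels the hypothesis of convergence in [5] becomes a conclusion, in a stronger norm, whenever a positive continuous solution exists. No source condition or closeness of the starting function is needed. Section 6 gives a necessary and sufficient condition for periodic convolution kernels with regular Fourier coefficients (theorem 3), and a convergence result for smoother solutions (theorem 4). Section 7 contains examples. We do not treat solutions with zeros, discontinuous kernels, or stopping rules for noisy data.

## 2. THE ITERATIVE METHOD

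Let $\Omega$ be the interval $[0,1]$ or the circle $\mathbb T=\mathbb R/\mathbb Z$. We write $C^+$ for the set of strictly positive functions in $C(\Omega)$. The maximum norm and its operator norm are denoted by $\|\cdot\|$, and the Lebesgue norms by $\|\cdot\|_p$. The letter $c$ stands for positive constants which may change from line to line. As in [5], we always assume that

(α) $k$ is continuous and positive on $\Omega^2$,

(β) $g\in C^+$.

With $a(y):=\int k(x,y)\,dx$ and $f_0\in C^+$, the iteration is

$$f_{n+1}=G(f_n),\qquad G(f):=f\,T(f),\qquad T(f)(y):=\frac1{a(y)}\int\frac{k(x,y)g(x)}{Kf(x)}\,dx. \tag{2.1}$$

The set $\mathcal G^+:=\{f\in C^+:T(f)=1\}$ contains every positive continuous solution of (1.1). Its elements maximize the log-likelihood ([5], theorem 1).

Fix $f^*\in\mathcal G^+$, and put $F^*:=Kf^*$, $\Gamma:=\int g\,dx$ and

$$d\mu:=\frac{af^*}{\Gamma}\,dy,\qquad d\nu:=\frac g\Gamma\,dx,\qquad \tilde k(x,y):=\frac{\Gamma\,k(x,y)}{F^*(x)a(y)} .$$

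We define

$$Ph(x):=\int\tilde k(x,y)h(y)\,d\mu(y),\qquad Qw(y):=\int\tilde k(x,y)w(x)\,d\nu(x),$$

$$L:=QP,\qquad S:=I-L .$$

Since $P1=1$ and $Q1=T(f^*)=1$, both $\mu$ and $\nu$ are probability measures, and $P$, $Q$ are mutually adjoint contractions between $L_2(\mu)$ and $L_2(\nu)$. The norm of $L_2(\nu)$ is written $\|\cdot\|_\nu$. On $C(\Omega)$ the operator $L$ is compact, with spectrum in $[0,1]$. Substitution in (2.1) gives

$$T(f^*\rho)=Q(1/P\rho),\qquad G'(f^*)(f^*h)=f^*Sh. \tag{2.2}$$

Thus $S$ is the derivative of the iteration, acting on relative errors.

## 3. THE ITERATION IN LOGARITHMIC FORM

Multiplying $f_0$ by a positive constant does not change $f_1,f_2,\dots$. Let $\rho_0$ be the multiple of $f_0/f^*$ with $\int\rho_0\,d\mu=1$, and let $\rho_n:=f_n/f^*$ for $n\ge1$. We set

$$u_n:=\ln\rho_n,\qquad r_n:=P\rho_n,\qquad s_n:=r_n-1,\qquad T_n:=Q(1/r_n),$$

$$D_n:=-\int u_n\,d\mu,\qquad d_n:=-\int\ln r_n\,d\nu,\qquad \chi(t):=e^t-1-t .$$

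Let $\mathcal E$ be the set of all $h\in C(\Omega)$ with $\|h\|\le1$ and

$$|h(y)-h(y')|\le\max_x\left|\frac{k(x,y)}{a(y)}-\frac{k(x,y')}{a(y')}\right|\qquad\text{for all }y,y'.$$

This set is convex, symmetric and compact in $C(\Omega)$. Point (i) of the next lemma is known ([8], proposition 4.3); we include its short proof.

**Lemma 1:**

i) We have $\int\rho_n\,d\mu=1$, $D_n=\int\chi(u_n)\,d\mu$ and $0\le d_{n+1}\le d_n\le D_n-D_{n+1}$. In particular, $\sum_{j\ge n}d_j\le D_n$.

ii) We have $\|s_n\|_\nu^2\le c\,d_n$ and $\|s_n\|\to0$.

iii) There are $\varepsilon_n\in c\,d_n\mathcal E$ such that

$$u_{n+1}=u_n-Qs_n+\varepsilon_n=u_n-L(e^{u_n}-1)+\varepsilon_n. \tag{3.1}$$

The constants depend only on $k$ and on positive upper and lower bounds for $f^*$ and $g$.

**Proof:** i) By adjointness, $\int\rho_nT_n\,d\mu=\int r_n/r_n\,d\nu=1$. Hence $D_n=\int\chi(u_n)\,d\mu\ge0$ and $d_n=\int(s_n-\ln(1+s_n))\,d\nu\ge0$. Jensen's inequality gives

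$$D_n-D_{n+1}=\int\ln Q(1/r_n)\,d\mu\ge d_n,$$

$$d_n-d_{n+1}=\int\ln\frac{P(\rho_nT_n)}{r_n}\,d\nu\ge\int\frac{P(\rho_n\ln T_n)}{r_n}\,d\nu=\int\rho_nT_n\ln T_n\,d\mu\ge0 .$$

ii) The $r_n$ lie between $\min\tilde k$ and $\max\tilde k$, so the formula for $d_n$ gives the first claim. The $r_n$ are also equicontinuous, and $d_n\to0$. This gives the second.

iii) For every integrable $w$ we have $Qw\in c\,(\int|w|\,d\nu)\,\mathcal E$. Thus $\tau_n:=T_n-1=-Q(s_n/r_n)$ belongs to $c\sqrt{d_n}\,\mathcal E$. Equation (3.1) holds with

$$\varepsilon_n=\big[\ln(1+\tau_n)-\tau_n\big]+Q(s_n^2/r_n). \tag{3.2}$$

The $T_n$ lie between fixed positive bounds. On the corresponding range, $\ln(1+t)-t$ is $O(t^2)$ and its derivative is $O(|t|)$. Both terms of (3.2) therefore lie in $c\,d_n\mathcal E$. ∎

We next show that the recursion (3.1) forgets a perturbation from the range of $Q$, however large it is. The passage to a dual variable $w_n$ is familiar from entropic Landweber and dual gradient methods under a source condition [11, 12]. Here it is applied to the difference of two sequences. We use the inequality between the logarithmic and the arithmetic mean in the form

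$$(e^u-e^v)^2\le(u-v)(e^u-e^v)\,\frac{e^u+e^v}2. \tag{3.3}$$

**Lemma 2:** Suppose that, for $n\ge N$, we have $r_n\le3/2$ and functions $v_n\in C(\Omega)$ with

$$v_{n+1}=v_n-L(e^{v_n}-1)+\varepsilon_n,\qquad\|v_n\|\le\ln(3/2),$$

where the $\varepsilon_n$ are those of (3.1). If $u_N-v_N=Qw_N$ for some $w_N\in L_2(\nu)$, then $\|u_n-v_n\|\to0$.

**Proof:** Define $w_{n+1}:=w_n-P(e^{u_n}-e^{v_n})$, so that $u_n-v_n=Qw_n$ for all $n\ge N$. Put

$$J_n:=\int(u_n-v_n)(e^{u_n}-e^{v_n})\,d\mu\ge0 .$$

Both $Pe^{u_n}$ and $Pe^{v_n}$ are at most $3/2$. By (3.3) and the Cauchy–Schwarz inequality,

$$\big(P(e^{u_n}-e^{v_n})\big)^2\le\tfrac32\,P\big[(u_n-v_n)(e^{u_n}-e^{v_n})\big].$$

Consequently,

$$\|w_{n+1}\|_\nu^2=\|w_n\|_\nu^2-2J_n+\|P(e^{u_n}-e^{v_n})\|_\nu^2\le\|w_n\|_\nu^2-\tfrac12J_n .$$

So $J_n\to0$, and the functions $u_n-v_n=Qw_n$ stay in a fixed multiple of $\mathcal E$. In particular the $u_n$ are uniformly bounded, whence $\int(u_n-v_n)^2d\mu\le cJ_n\to0$. Equicontinuity turns this into uniform convergence. ∎

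## 4. ON THE CONVERGENCE FOR GENERAL KERNELS

A power-bounded operator $S$ with $\sup_n n\|S^{n+1}-S^n\|<\infty$ is called a Ritt operator. Such an operator may have spectral radius one.

**Theorem 1:**

For $f^*\in\mathcal G^+$ the following statements are equivalent.

i) $\|S^nh\|\to0$ for every $h\in C(\Omega)$, and $\sup_n n\|S^{n+1}-S^n\|<\infty$.

ii) $\|f_n-f^*\|\to0$ for every $f_0\in C^+$, and there is a constant $c$ such that, for all $f_0$ in a neighbourhood of $f^*$,

$$\|f_n-f_m\|\le c\,(1-m/n)^{1/2}\,\|f_0-f^*\|,\qquad0\le m<n. \tag{4.1}$$

The proof rests on lemma 2 and on a local estimate. The latter adapts to discrete time the argument for maximal Hölder regularity of analytic semigroups (see Lunardi [13]). For a sequence $b=(b_n)_{n\ge0}$ in $C(\Omega)$, put

$$\|b\|_*:=\sup_n\|b_n\|+\sup_{m<n}\frac{\|b_n-b_m\|}{(1-m/n)^{1/2}} .$$

**Lemma 3:** Assume (i) of theorem 1. There are $c_0,\eta_0>0$ with the following property. Let $\eta\le\eta_0$, and let $v_0,\xi_n\in C(\Omega)$ satisfy

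$$\|v_0\|\le\eta,\qquad\sum_n\|\xi_n\|\le\eta,\qquad(n+1)\|\xi_n\|\le\eta .$$

Then the sequence defined by $v_{n+1}=v_n-L(e^{v_n}-1)+\xi_n$ satisfies $\|v\|_*\le c_0\eta$.

**Proof:** The uniform boundedness principle gives $\|S^n\|\le c$. By assumption $\|LS^n\|\le c/(n+1)$, and hence $\|L^2S^n\|\le c/(n+1)^2$. For $i,\ell\ge1$ it follows that

$$\|S^{i-1+\ell}-S^{i-1}\|\le c\min\Big(1,\frac\ell i\Big),\qquad\|L(S^{i-1+\ell}-S^{i-1})\|\le c\min\Big(\frac1i,\frac\ell{i^2}\Big). \tag{4.2}$$

We have $v_n=z_n-y_n(\chi(v))$, where

$$z_n:=S^nv_0+\sum_{j<n}S^{n-1-j}\xi_j,\qquad y_n(b):=\sum_{j<n}LS^{n-1-j}b_j .$$

To estimate $\|\cdot\|_*$ it suffices to bound the terms of a sequence and, for $\ell:=n-m\le m$, to bound its increments by a multiple of $(\ell/m)^{1/2}$.

Clearly $\|z_n\|\le c\eta$. By (4.2),

$$\|z_n-z_m\|\le c\eta\frac\ell m+c\sum_{j<m}\Big(\frac\ell{m-j}\Big)^{1/2}\|\xi_j\|\le c\eta\Big(\frac\ell m\Big)^{1/2}.$$

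In the last step we used summability for $j\le m/2$ and $\|\xi_j\|\le2\eta/m$ for $j>m/2$. Thus $\|z\|_*\le c\eta$.

Now let $\|b\|_*\le1$ and $y_n=y_n(b)$. From

$$y_n=(I-S^n)b_n+\sum_{j<n}LS^{n-1-j}(b_j-b_n)$$

we obtain $\|y_n\|\le c+c\sum_{i=1}^n i^{-1}(i/n)^{1/2}\le c$. Furthermore,

$$\begin{aligned}y_n-y_m={}&\sum_{j<m}L(S^{n-1-j}-S^{m-1-j})(b_j-b_m)+\sum_{m\le j<n}LS^{n-1-j}(b_j-b_n)\\&+(I-S^\ell)(b_n-b_m)+(S^m-S^n)b_m .\end{aligned}$$

The two sums are bounded by $c\sum_{i\ge1}\min(1/i,\ell/i^2)(i/m)^{1/2}\le c(\ell/m)^{1/2}$. The other two terms obey the same bound. Hence $\|y(b)\|_*\le c\|b\|_*$ for all $b$.

Finally, $\|\chi(b)\|_*\le c\|b\|_*^2$ whenever $\|b\|_*\le1$. The truncation $b^{[n]}:=(b_{\min(j,n)})_j$ does not increase $\|\cdot\|_*$, and $v^{[n+1]}$ is a truncation of $z-y(\chi(v^{[n]}))$. So there is $c_1\ge1$ with

$$\|v^{[n+1]}\|_*\le c_1\eta+c_1\|v^{[n]}\|_*^2\qquad\text{if }\|v^{[n]}\|_*\le1 .$$

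For $4c_1^2\eta\le1$, induction gives $\|v^{[n]}\|_*\le2c_1\eta$ for all $n$. ∎

**Proof of theorem 1:** Assume (i). The range of $L$ is dense, since it contains $h-S^nh$ for all $h$ and $n$. Let $f_0\in C^+$, and let $0<\eta\le\eta_0$ with $c_0\eta\le\ln(3/2)$.

By lemma 1 we can choose $N$ such that $r_n\le3/2$ for $n\ge N$ and such that $\xi_j:=\varepsilon_{N+j}$ satisfies the hypotheses of lemma 3. Here we use $(j+1)d_{N+j}\le\sum_{i\ge N}d_i$. Choose $h$ with $\|u_N-Lh\|\le\eta$, and start the recursion of lemma 2 at $v_N:=u_N-Lh$. Lemma 3 gives $\|v_n\|\le c_0\eta$ for $n\ge N$. Lemma 2, with $w_N=Ph$, then gives

$$\limsup_n\|u_n\|\le c_0\eta .$$

Since $\eta$ is arbitrarily small, $f_n\to f^*$ uniformly.

If $f_0$ is close to $f^*$, then $\|u_0\|\le c\|f_0-f^*\|$ and $D_0\le c\|u_0\|^2$. By lemma 1, lemma 3 applies to $u$ itself with $\eta=c\|f_0-f^*\|$. This yields (4.1), and (ii) is proved.

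Conversely, assume (ii). Put $f_0=f^*(1+th)$ in (4.1), divide by $t$ and let $t\downarrow0$. By (2.2),

$$\|S^n-S^m\|\le c(1-m/n)^{1/2}.$$

In particular, $S$ is power-bounded. With $m':=\lfloor n/2\rfloor$ and $m:=n-m'$ we have

$$\ell\,LS^n=S^n-S^{n+\ell}+\sum_{i<\ell}LS^{m'}(S^m-S^{m+i}).$$

Take $\ell=\lfloor\theta n\rfloor$, where $\theta>0$ is fixed so small that $\|S^m-S^{m+i}\|\le1/4$ for $i<\ell$. For $n\ge1/\theta$ we obtain

$$(n+1)\|LS^n\|\le c+\tfrac12(m'+1)\|LS^{m'}\| .$$

By induction, $(n+1)\|LS^n\|$ is bounded. Thus $S^nh\to0$ on the closure of the range of $L$.

If this range were not dense, there would be a continuous linear functional $\phi$ vanishing on it, and an $h$ with $\phi(h)=1$. Since $L1=1$, we have $\phi(1)=0$. For $f_0=f^*e^{th}$ we have $D_0=O(t^2)$, so (3.1) gives $\phi(u_n)=t+O(t^2)$ uniformly in $n$. For small $t\ne0$ this contradicts $\|u_n\|\to0$. ∎

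**Remarks:**

i) The step from the square-root estimate to the Ritt condition is in the spirit of the criteria of Beurling and Kato; see [14] for their discrete theory.

ii) We do not know whether the first condition in (i) alone implies uniform convergence. Some condition beyond (α), (β) and uniqueness of the solution is needed, as theorem 3 will show.

## 5. ON THE CONVERGENCE FOR SYMMETRIC KERNELS

The operator $S$ depends on the unknown solution. For symmetric $k$ we now give a condition on $K$ alone. Let

$$\Sigma:=\{z\in\mathbb C\setminus\{0\}:|\operatorname{Im}z|\ge|z|/2\},\qquad R_z:=(I-K/z)^{-1}.$$

The operator $R_z$ exists on the complex space $C(\Omega)$ for $z\in\Sigma$, because $K$ is compact and has real spectrum. Continuous functions will also be regarded as multiplication operators.

**Theorem 2:**

Let $k$ be symmetric, and suppose that

a) the range of $K$ is dense in $C(\Omega)$,

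b) $\|R_z\|$ remains bounded as $z\to0$ in $\Sigma$,

c) $\|\varphi R_z-R_z\varphi\|\to0$ as $z\to0$ in $\Sigma$, for each $\varphi\in C(\Omega)$.

Then both statements of theorem 1 hold for every $g\in C^+$ and every $f^*\in\mathcal G^+$.

**Corollary:** For such a kernel and any $g\in C^+$, the following are equivalent.

i) Equation (1.1) has a solution in $C^+$.

ii) For some $f_0\in C^+$ the iterates converge in $L_1$ to an element of $C^+$.

iii) For every $f_0\in C^+$ the iterates converge uniformly to a solution of (1.1) in $C^+$.

**Proof:** We use the following theorem of Nagy and Zemánek [15] and Lyubich [16]. If a bounded operator $S$ on a complex Banach space has its spectrum in the closed unit disc, and $|\zeta-1|\,\|(\zeta-S)^{-1}\|$ is bounded for $|\zeta|>1$, then $S$ is a Ritt operator.

We must therefore bound $\lambda(\lambda+L)^{-1}$ for $|1+\lambda|>1$. Since the spectrum of $L$ lies in $[0,1]$, only small $\lambda$ need be considered. For these, $|\arg\lambda|\le2\pi/3$, so that $\lambda=-z^2$ with $z\in\Sigma$. We freeze coefficients, as is done for elliptic operators in the maximum norm [17].

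With $b:=g/(F^*)^2$ we have

$$Lh=a^{-1}K\big(b\,K(f^*h)\big). \tag{5.1}$$

Let $(\lambda+L)h=\lambda v$, and put $h_1:=f^*h$ and $h_2:=z^{-1}bKh_1$. Then

$$A_z\binom{h_1}{h_2}=\binom{av}0,\qquad A_z:=\begin{pmatrix}W_1&-K/z\\-K/z&W_2\end{pmatrix},$$

where $W_1:=a/f^*$ and $W_2:=1/b$. Let $W:=\operatorname{diag}(W_1,W_2)$. On pairs of functions we use the larger of the two maximum norms.

If $W$ is replaced in $A_z$ by its value at a point $y_i$, the resulting operator has the inverse

$$Y_i=\frac12\,W(y_i)^{-1/2}\begin{pmatrix}R_{z'}+R_{-z'}&R_{z'}-R_{-z'}\\R_{z'}-R_{-z'}&R_{z'}+R_{-z'}\end{pmatrix}W(y_i)^{-1/2},$$

with $z':=z\,(W_1(y_i)W_2(y_i))^{1/2}$. By (b), $\|Y_i\|\le c_2$ for small $z$, with $c_2$ independent of $y_i$.

Choose a finite continuous partition of unity $\varphi_i\ge0$ and points $y_i$ such that $|W_m-W_m(y_i)|\le1/(8c_2)$ on the support of $\varphi_i$, for $m=1,2$. Then

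$$\sum_i\varphi_iY_iA_z=I+\sum_i\varphi_iY_i\,(W-W(y_i)).$$

By (c), each factor $W_m-W_m(y_i)$ can be moved to the left of the corresponding entry of $Y_i$, with an error $o(1)$ as $z\to0$. Since $\sum\varphi_i=1$, a pointwise estimate shows that the sum on the right has norm at most $1/4+o(1)$. Likewise $\|\sum\varphi_iY_i\|\le c_2$. For small $z$ it follows that $\|h_1\|\le2c_2\|av\|$, and so $\|h\|\le c\|v\|$.

Hence $S$ is a Ritt operator. By (a) and (5.1), $L$ has dense range. As $S$ is power-bounded and $\|S^nL\|\to0$, we get $S^nh\to0$ for every $h$. This proves the theorem.

In the corollary, (i) now implies (iii), and (iii) implies (ii). Under (ii), the limit $f^*$ lies in $\mathcal G^+$ by [5], theorem 8. This means that $K(g/F^*-1)=0$. A symmetric $K$ with dense range is injective, so $g=F^*$. ∎

**Remark:** Consider a family of integral operators whose kernels $m(x,y)$ satisfy

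$$\sup_x\int|m(x,y)|\,dy\le c,\qquad\sup_x\int_{\operatorname{dist}(x,y)>\delta}|m(x,y)|\,dy\to0\quad\text{for each }\delta>0. \tag{5.2}$$

Their commutators with a continuous $\varphi$ tend to zero in norm, by the uniform continuity of $\varphi$. We shall verify (c) in this way.

## 6. THE PERIODIC CONVOLUTION PROBLEM

In this section $\Omega=\mathbb T$ and $k(x,y)=\kappa(x-y)$, where $\kappa$ is even, continuous and positive, with $\int\kappa=1$. We assume that its Fourier coefficients $\sigma_j=\sigma_{-j}$ are positive, and non-increasing for large $j$. For $f^*\in C^+$ we take $g=Kf^*$. Then

$$a=1,\qquad Q=K,\qquad K(f_n-f^*)=gs_n\quad(n\ge1).$$

The decisive condition is

$$\inf_{j\ge1}\ \sigma_{2j}/\sigma_j>0. \tag{6.1}$$

**Theorem 3:**

i) If (6.1) holds and $\sigma_{j+1}/\sigma_j$ is eventually monotone, then $f_n\to f^*$ uniformly for all $f_0,f^*\in C^+$.

ii) If (6.1) fails, then for each $f_0\in C^+$ there is a dense $G_\delta$ set of solutions $f^*\in C^+$ for which

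$$\limsup_nf_n(y)=\infty,\qquad\liminf_nf_n(y)=0$$

at all points $y$ of a dense $G_\delta$ subset of $\mathbb T$.

Thus, for eventually monotone ratios, (6.1) is necessary and sufficient for uniform convergence to every positive continuous solution.

**Proof of point (i):** We check the hypotheses of theorem 2. The range of $K$ contains all trigonometric polynomials, so (a) holds.

The numbers $\delta_j:=\ln(\sigma_j/\sigma_{j+1})$ are eventually non-negative and monotone. Their sum diverges, while $\sum_{j\le i<2j}\delta_i\le c$ by (6.1). Hence there is $j_0$ with

$$0\le\delta_{j+1}\le\delta_j,\qquad(j+1)\delta_j\le c\qquad(j\ge j_0).$$

The Fourier multiplier of $R_z-I$ is $b_j=\Phi(t_j)$, where

$$t_j:=\ln\frac{|z|}{\sigma_j},\qquad\Phi(t):=\Big(\frac z{|z|}e^t-1\Big)^{-1}.$$

Uniformly in $z\in\Sigma$ we have $|\Phi'(t)|+|\Phi''(t)|\le ce^{-|t|}$. Put $\gamma_j:=e^{-|t_j|}$. Since the steps $t_{j+1}-t_j=\delta_j$ are bounded, $\sum_{j\ge j_0}\gamma_j\delta_j\le c\int e^{-|t|}dt$. Taylor's formula at $t_{j+1}$ gives, for $\Delta^2b_j:=b_j-2b_{j+1}+b_{j+2}$,

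$$|\Delta^2b_j|\le c\gamma_j\big(\delta_j^2+\delta_j-\delta_{j+1}\big)\qquad(j\ge j_0).$$

Now $(j+1)\gamma_j\delta_j^2\le c\gamma_j\delta_j$. Moreover, $\gamma_{j-1}\ge(1-\delta_{j-1})\gamma_j$ implies $(j+1)\gamma_j-j\gamma_{j-1}\le c\gamma_j$ for $j>j_0$. Summation by parts therefore yields

$$\sum_{j\ge j_0}(j+1)\gamma_j(\delta_j-\delta_{j+1})\le c+c\sum_{j>j_0}\gamma_j\delta_j\le c .$$

As $|b_j|\le2$ for all $j$, we conclude that $\sum_{j\ge0}(j+1)|\Delta^2b_j|\le c$, uniformly in $z$.

Let $\mathcal F_j$ be the Fejér operator, with multiplier $(1-|l|/(j+1))_+$. Since $b_j\to0$, two summations by parts give the classical representation for quasi-convex sequences [18],

$$R_z-I=\sum_{j\ge0}(j+1)\,\Delta^2b_j\,\mathcal F_j .$$

This proves (b). For fixed $j$ we have $b_j\to-1$ as $z\to0$, so each coefficient of the series tends to zero. The $\mathcal F_j$ satisfy (5.2) as $j\to\infty$, and (c) follows. ∎

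Point (ii) is an analogue of du Bois-Reymond's theorem on divergent Fourier series. Since the iteration is nonlinear, unboundedness of the linearized iterates does not suffice. We use instead the following lemma, built on the sums of Fejér's classical example [18].

**Lemma 4:** Let $A,\delta>0$. For every sufficiently large integer $M$ there are real trigonometric polynomials $p$ and $v$ such that $\deg p<M$, $\hat v(j)=0$ for $|j|\le M$, and

$$\|e^p-1-v\|\le\delta,\qquad\max p>A,\qquad\min p<-A .$$

**Proof:** Let $I_0(t)\ge1$ be the mean of $e^{t\cos\theta}$ over $\theta$. Since $e^{-t}I_0(t)\to0$ as $t\to\infty$, we can fix $b$ with $b-\ln I_0(b)>A+1$. The smooth function

$$\frac{e^{bt\cos\theta}}{I_0(bt)}-1,\qquad|t|\le1,$$

is even and of mean zero in $\theta$, and it vanishes for $t=0$. It is therefore uniformly within $\delta/2$ of a finite sum $\sum_{l\ge1}U_l(t)\cos l\theta$, where the $U_l$ are real polynomials with $U_l(0)=0$. Put

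$$Z(y):=\Big(\sum_{j=1}^N\frac1j\Big)^{-1}\sum_{j=1}^N\frac{e^{2\pi ijy}}j,\qquad V:=\operatorname{Re}Z .$$

Then $|Z|\le1$ and $V(0)=1$. The sums $\sum_{j\le N}j^{-1}\sin j\theta$ are uniformly bounded, so $\|Z-V\|\to0$ as $N\to\infty$. Choose a real trigonometric polynomial $p_1$ within $1/N$ of $\ln I_0(bV)$, and define

$$p(y):=b\operatorname{Re}\big(\overline{Z(y)}\,e^{2\pi iMy}\big)-p_1(y),\qquad v(y):=\operatorname{Re}\sum_lU_l(Z(y))\,e^{2\pi ilMy}.$$

The differences

$$p-\big[bV\cos2\pi My-\ln I_0(bV)\big],\qquad v-\sum_lU_l(V)\cos2\pi lMy$$

tend to zero as $N\to\infty$, uniformly in $y$ and $M$. Fix $N$ such that the first is smaller than $1/2$ in modulus and $\|e^p-1-v\|\le\delta$ for all $M$.

Both $Z$ and $U_l(Z)$ have only positive frequencies. So the spectral conditions hold for $M>\max(N,\deg p_1)$. Finally, $p(0)>A$, and $p(1/(2M))\le-bV(1/(2M))+1/2<-A$ for large $M$. ∎

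We shall twice use the following observation. Suppose that $\|\psi_i\|_1$ is bounded and $\|K\psi_i\|_2\to0$. Then

$$\int\psi_ih\,dy\to0\quad\text{uniformly for }h\text{ in any compact subset of }C(\mathbb T). \tag{6.2}$$

Indeed, each Fourier coefficient of $\psi_i$ tends to zero, and a compact set can be approximated by finitely many trigonometric polynomials.

**Proof of theorem 3, point (ii):** For an open arc $U$ and $B>1$, let $O(U,B)$ be the set of $f^*\in C^+$ for which some iterate satisfies $\sup_Uf_n>B$ and $\inf_Uf_n<1/B$. This set is open, since each $f_n$ depends continuously on $f^*$. It suffices to prove that it is dense. Indeed, the intersection over all rational arcs and integers $B$ is then a dense $G_\delta$. For $f^*$ in this intersection, the sets $\{\sup_nf_n>B\}$ and $\{\inf_nf_n<1/B\}$ are open and dense in $\mathbb T$, and Baire's theorem applies again.

Let $f^\circ$ be a positive trigonometric polynomial and let $0<\delta\le1/2$. Take $A>0$ with $e^A\min f^\circ>2B$ and $e^{-A}\max f^\circ<1/(2B)$. Let lemma 4 hold for all $M\ge M_0$.

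Since (6.1) fails, $\sigma_{2j}/\sigma_j\to0$ along a sequence of indices $j\to\infty$. For $q:=\lfloor j/M_0\rfloor$, monotonicity gives $\sigma_{4M_0q}/\sigma_{M_0q}\to0$. This quotient is a product of $3M_0$ successive quotients. Hence there is a fixed $M\in(M_0,4M_0]$ such that, along a subsequence $q\to\infty$,

$$\sigma_+/\sigma_-\to0,\qquad\text{where }\sigma_+:=\sigma_{Mq},\quad\sigma_-:=\sigma_{(M-1)q}.$$

With the polynomials $p$ and $v$ belonging to this $M$, put

$$\tilde f(y):=f^\circ(y)e^{p(qy)},\qquad f^*(y):=\tilde f(y)-f^\circ(y)v(qy).$$

Then $|f^*-f^\circ|\le\delta f^\circ$. In particular, $D_0$ and the constants of lemma 1 are bounded independently of $q$, as are all constants below. We show that some iterate for the solution $f^*$ is close to $\tilde f$ in $L_1$.

For large $q$, all frequencies of $\tilde f-f^*$ have modulus at least $Mq$. Those of $p(q\,\cdot)$ are multiples of $q$ of modulus at most $(M-1)q$. Thus

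$$\|K(\tilde f-f^*)\|_2\le c\sigma_+,\qquad p(q\,\cdot)=Kw\quad\text{with }\|w\|_2\le c/\sigma_- . \tag{6.3}$$

Let $\beta_n:=n^{-1}\sum_{j<n}\sqrt{d_j}$, so that $\beta_n\ge\sqrt{d_n}$. Hardy's inequality gives $\sum\beta_n^2\le4\sum d_j\le c$. On the other hand, the sum of $1/n$ over $\sigma_-^{-2}\le n\le\sigma_+^{-2}$ tends to infinity. We can therefore choose $n=n(q)$ in this range with $n\beta_n^2\to0$. For this $n$, lemma 1 and (6.3) give

$$\|K(f_n-\tilde f)\|_2\le c(\beta_n+\sigma_+)\to0 .$$

Summing (3.1), we find

$$\ln f_n-\ln\tilde f=-K\Big(w+\sum_{j<n}s_j\Big)+h_q,$$

where $h_q$ lies in the fixed compact set $\ln(f_0/f^\circ)+c\,\mathcal E$. We multiply by $f_n-\tilde f$, which is bounded in $L_1$, and integrate. The symmetry of $K$ and (6.2) yield

$$\begin{aligned}\int(f_n-\tilde f)(\ln f_n-\ln\tilde f)\,dy&\le c(\beta_n+\sigma_+)\big(\sigma_-^{-1}+n\beta_n\big)+o(1)\\&\le c\big(n\beta_n^2+2\sqrt n\,\beta_n+\sigma_+/\sigma_-\big)+o(1)\to0 .\end{aligned}$$

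By (3.3) and the Cauchy–Schwarz inequality, $\|f_n-\tilde f\|_1\to0$.

The subsets of $U$ on which $p(qy)>A$ and $p(qy)<-A$ have measures bounded away from zero as $q\to\infty$. On them $\tilde f>2B$ and $\tilde f<1/(2B)$, respectively. Hence $f^*\in O(U,B)$ for large $q$. Since $f^\circ$ and $\delta$ were arbitrary, $O(U,B)$ is dense. ∎

A little smoothness restores uniform convergence for the usual kernels which violate (6.1). Let $H^{1/2}$ be the space of functions with $\sum(1+|j|)|\hat h(j)|^2<\infty$. The next theorem is an analogue of Fejér's result that a continuous function in $H^{1/2}$ has a uniformly convergent Fourier series (see [18]). Related smoothness assumptions occur for maximum entropy estimates in [19, 20].

**Theorem 4:**

Suppose that $j\sigma_j$ is eventually non-increasing. If $f_0,f^*\in C^+$ and $\ln(f_0/f^*)\in H^{1/2}$, then $f_n\to f^*$ uniformly. This applies in particular if $f_0$ and $f^*$ are Hölder continuous with an exponent greater than $1/2$.

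**Proof:** Since $\kappa$ is continuous and $\sigma_j>0$, we have $\sum\sigma_j<\infty$. Together with $|j|\sigma_j\le c$, this gives

$$\|(Kw)'\|_2\le c\|w\|_2,\qquad\|Kw\|_{H^{1/2}}\le c\|w\|_1 .$$

The derivative of the first term of (3.2) has $L_2$-norm at most $c\|\tau_n\|\,\|\tau_n'\|_2\le cd_n$. The second term has $H^{1/2}$-norm at most $cd_n$. Consequently

$$h:=u_0+\sum_{j\ge0}\varepsilon_j\in C(\mathbb T)\cap H^{1/2}.$$

Write $h=Kw_0+h^{(m)}$, where $Kw_0$ is the $m$-th Fourier partial sum of $h$. By Fejér's result, $\|h^{(m)}\|\to0$. Put $w_{j+1}:=w_j-s_j$ and $E_j:=\sum_{i\ge j}\varepsilon_i\in cD_j\mathcal E$. By (3.1),

$$Kw_j=u_j+E_j-h^{(m)}, \tag{6.4}$$

$$\|w_{j+1}\|_\nu^2-\|w_j\|_\nu^2=2\int(h^{(m)}-u_j-E_j)(\rho_j-1)\,d\mu+\|s_j\|_\nu^2 .$$

The inequality $(t-u)e^u\le e^t-e^u$ gives

$$\int(h^{(m)}-u_j)(\rho_j-1)\,d\mu\le\int\chi(h^{(m)})\,d\mu-D_j\le c\|h^{(m)}\|_2^2-D_j .$$

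By (6.2), $|\int E_j(\rho_j-1)\,d\mu|\le D_j/2$ from some index on, and this index does not depend on $m$. We sum over $j<n$ and use the monotonicity of $D_j$ to obtain

$$\|w_n\|_\nu^2+nD_n\le\|w_0\|_\nu^2+cn\|h^{(m)}\|_2^2+c. \tag{6.5}$$

Now let $m=m(n)$ be the largest index with $n\sigma_m^2\ge1$. Then $m\to\infty$ and $m\le c\sqrt n$. The assumption on $j\sigma_j$ gives

$$\sigma_j^{-2}\le cn\,j^2/m^2\quad(1\le j\le m),\qquad\sum_{j>m}\sigma_j^2\le cm/n .$$

Since $h\in H^{1/2}$, we have $\|h^{(m)}\|_2^2=o(1/m)$ and, by dominated convergence,

$$\|w_0\|_\nu^2\le c+\frac{cn}{m^2}\sum_{|j|\le m}j^2|\hat h(j)|^2=o(n/m).$$

So (6.5) yields $\|w_n\|_2^2=o(n/m)$ and $D_n=o(1/m)$.

From $\chi(t)\ge t^2/(2+|t|)$ we get $\|u_n\|_2^2\le c(2+\|u_n\|)D_n$. Splitting the Fourier series of $Kw_n$ at $m$ and using (6.4), we find

$$\|Kw_n\|\le(2m+1)^{1/2}\|Kw_n\|_2+c(m/n)^{1/2}\|w_n\|_2\le o(1)\,(2+\|u_n\|)^{1/2}.$$

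By (6.4) the same bound holds for $\|u_n\|$. This forces $\|u_n\|\to0$. ∎

## 7. EXAMPLES

**i) The exponential kernel**

Let $k(x,y)=e^{-\beta|x-y|}$ on $[0,1]^2$, with $\beta>0$. The function $w=Kh$ is the solution of

$$-w''+\beta^2w=2\beta h,\qquad w'(0)=\beta w(0),\quad w'(1)=-\beta w(1).$$

The $C^2$-functions satisfying these boundary conditions are dense in $C[0,1]$, so condition (a) of theorem 2 holds.

The function $w=(R_z-I)h$ satisfies the same boundary conditions and

$$-w''+\omega^2w=\frac{2\beta}z\,h,\qquad\omega^2:=\beta^2-\frac{2\beta}z .$$

For small $z\in\Sigma$ we can choose $\omega$ with $\operatorname{Re}\omega\ge|\omega|/c$. Put $\gamma:=(\omega-\beta)/(\omega+\beta)$, so that $|\gamma|\le1$. The Green's function of the last problem is

$$\frac{e^{-\omega|x-y|}+\gamma e^{-\omega(x+y)}+\gamma e^{-\omega(2-x-y)}+\gamma^2e^{-\omega(2-|x-y|)}}{2\omega(1-\gamma^2e^{-2\omega})}.$$

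The kernel of $R_z-I$ is therefore bounded by $c|\omega|e^{-|\omega||x-y|/c}$, and it satisfies (5.2). By theorem 2, the iteration converges uniformly for all $f_0,f^*\in C^+$.

**ii) Periodic kernels**

The Matérn kernels, with $\sigma_j=(1+\beta^2j^2)^{-s/2}$, $\beta>0$ and $s>1$, are continuous. They are positive because they are mixtures of periodic Gaussians. Point (i) of theorem 3 applies to all of them.

The Gaussian kernel, $\sigma_j=e^{-\beta j^2}$, and the Poisson kernel, $\sigma_j=e^{-\beta|j|}$, violate (6.1). With $f_0=1$ and exact data, their iterates are unbounded for a generic $f^*\in C^+$. By theorem 4, they nevertheless converge uniformly for every positive Lipschitz continuous $f^*$.

**iii) Kernels with rapidly decreasing eigenvalues**

Outside the class of convolutions, rapid decay of the eigenvalues need not prevent uniform convergence. Let $\Pi_0$ be the orthogonal projection of $L_2[0,1]$ onto the constants. For $j\ge1$, let $\Pi_j$ be the orthogonal projection onto the continuous piecewise linear functions with knots $i2^{-j}$. Ciesielski [21] proved that their kernels satisfy

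$$|\Pi_j(x,y)|\le c_32^j\exp(-2^j|x-y|/c_3).$$

Take $\alpha_0=1$ and any $\alpha_j>0$ with $c_3\sum_{j\ge1}2^j\alpha_j<1$. Then $K:=\sum\alpha_j\Pi_j$ has a continuous, positive and symmetric kernel, and its range is dense. Its eigenvalues $\lambda_j:=\sum_{i\ge j}\alpha_i$ can be made to decrease as fast as we please. With $b(t):=t/(z-t)$ we have

$$R_z-I=\sum_{j\ge0}\big(b(\lambda_j)-b(\lambda_{j+1})\big)\Pi_j .$$

The variation of $b$ on $[0,\infty)$ is bounded uniformly in $z\in\Sigma$, and each coefficient tends to zero as $z\to0$. Since the $\Pi_j$ satisfy (5.2), conditions (b) and (c) hold. The iteration thus converges uniformly for all $f_0,f^*\in C^+$.
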